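# Entangled: The Capital Cost of Shared Dependencies in Protected DeFi Lending

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collateral assets share bridges, oracles, and issuers, so one failure can compromise many borrowing types. Chitra, Schneider, and Thogiti showed that protected lending to $N$ types needs $\Theta(\sqrt N)$ extra capital when types fail one at a time. We determine how far that law extends. We keep their batch service, full-account attacks, common junior pool, and proportional regime with spare capacity. Each type now depends on at most $k$ components, for fixed $k$. Each component supports at most $r$ types, and one component may fail.

For every $r$, we find the optimal extra capital on the worst such dependency map, up to constant factors. With $k=2$, it grows as $\sqrt{rN}$ for $r\le N^{1/3-\varepsilon}$, stays at $N^{2/3}$ for $N^{1/3}\log N\le r\le N^{2/3}/\log N$, and then grows as $r\log(eN/r)$. For general $k$ the plateau is at $N^{k/(k+1)}$. On the plateau, an order-optimal design has each account approve a random set of components. Permissions chosen without knowledge of the map cost $\Theta(\sqrt{rN})$ at best. For an individual map, a partition problem determines the cost up to a logarithmic factor and a small change in the service level.

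## 1 Introduction

Two assets can appear as separate markets and still rely on the same bridge. One of them may also share an oracle with a third. If the bridge fails, the attacker can use the borrowing permissions of the first two assets together. If the oracle fails, a different pair is compromised.

Chitra, Schneider, and Thogiti [1], motivated by the April 2026 Kelp bridge exploit, price borrowing permissions against such failures. Narrow permissions leave working capital idle, while wide permissions need more junior capital to cover a failure. They prove that the best compromise costs $\Theta(\sqrt N)$ when a failure affects one of $N$ types. They note that assets with a common failure must be grouped or attacked jointly, and that their optimality theorem does not cover joint attacks.

Grouping does not help once dependencies overlap. Suppose there is one asset for every pair consisting of one of $q$ bridges and one of $q$ oracles. Merging assets that share a failure merges all $N=q^2$ of them, although each failure affects only $q$. The merged facility needs linear junior capital. Keeping the assets separate and retuning the construction of [1] costs order $N^{3/4}$. We show that the optimum for this facility is $\Theta(N^{2/3})$.

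Our main result gives the worst-case optimum for any fixed number $k$ of dependencies per type and every bound $r$ on the number of types per component. With one dependency, the square-root law survives up to $r$ of order $\sqrt N/\log N$. With two, it fails in the worst case as soon as $r$ is unbounded. The cost does not keep rising with $r$, however. Over a polynomially wide range it is $\Theta(N^{k/(k+1)})$ regardless of $r$.

The lower bounds allow arbitrary permissions and unequal balances. The upper bounds must hold for every map, including maps in which many types share several components at once. Independent approval of components is unreliable on those maps. We repair it by also approving the dependencies of a few random types.

Section 2 states the model and Section 3 proves the frontier, with one construction deferred to Appendix A. Section 4 treats an individual map, and Section 5 treats unknown dependencies. The results are asymptotic. The designs are obtained by random sampling, and we do not calibrate them to market data.

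## 2 Security setting and dependency model

We use the lending model of [1] and change only the set of failures. A compromised type can exhaust every account that admits it, and each balance can be lost once. One prefunded junior pool may pay any account.

### 2.1 Accounts and ordinary service

There are $N$ types and $M$ accounts. A *design* gives account $f$ a balance $a_f\in[0,1]$ and a set $B_f\subseteq[N]$ of admitted types. Write $a(S)=\sum_{f\in S}a_f$ and $C=a([M])$. The accounts reached by a set $U$ of types are
$$N_H(U)=\{f:B_f\cap U\ne\emptyset\}.$$

The facility must fund every observed batch in which each type requests at most one unit and the total is at most $s$. By max-flow/min-cut [1, Claim 1], this is possible exactly when
$$a(N_H(U))\ge\min\{|U|,s\}\qquad\text{for all }U\subseteq[N].\tag{1}$$
Such a design is *serviceable*. Its excess working capital is $\Delta=C-s\ge0$.

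Throughout, $\delta\in(0,1/2)$ and the integer $k\ge1$ are fixed, $N$ is sufficiently large, and
$$\delta N\le s\le(1-\delta)N,\qquad s+\delta N\le M\le N/\delta.\tag{2}$$
This is the regime of [1, Proposition 2]. Implied constants depend only on $\delta$, $k$, and any other parameter described as fixed. We write $\ell=\ln N$.

### 2.2 The loss created by a shared component

A *dependency map* $D$ assigns each type $i$ a nonempty set $D_i$ of components. The *footprint* of component $v$ is $F_v=\{i:v\in D_i\}$. We call $D$ a *$(k,r)$-map* if all $|D_i|\le k$ and all $|F_v|\le r$. Unused components are discarded, so there are at most $kN$.

The failure of $v$ compromises every type in $F_v$. Full protection against one component failure therefore needs junior capital
$$J=\max_v a(N_H(F_v)).$$
This amount also covers the failure of any single type. By (1), $J\ge\min\{|F_v|,s\}\ge1$ for each $v$.

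The designer knows the map. Define
$$\mathrm{OPT}(D)=\min_{\text{serviceable designs}}(\Delta+J),\qquad \mathrm{OPT}_k(r)=\max_{(k,r)\text{-maps }D}\mathrm{OPT}(D).$$
If marginal capital prices lie between positive constants, as in [1, Assumption 1], the optimal extra funding cost is $\Theta(\mathrm{OPT}(D))$. The theorem of [1] is the case $r=1$.

## 3 The dependency–capital frontier

Put
$$G_*=N^{k/(k+1)},\qquad r_*=N^{(k-1)/(k+1)}\ln N.$$

**Proposition 1 (The optimal cost of shared dependencies).** *Fix $k\ge1$ and assume (2). Uniformly over integers $1\le r\le N$, we have $\mathrm{OPT}_k(r)=\Theta(G)$, where*
$$G=\begin{cases}\sqrt{rN\,\dfrac{\ln(er_*/r)}{\ln N}}&\text{if }k\ge2\text{ and }r\le r_*,\\[3mm] G_*+r\ln(eN/r)&\text{otherwise.}\end{cases}\tag{3}$$

For two dependencies per type, (3) gives the following orders.

| Footprint bound | Worst-case optimal extra capital |
|---|---|
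| $r\le N^{1/3-\varepsilon}$, fixed $\varepsilon>0$ | $\sqrt{rN}$ |
| $r=N^{1/3}$ | $N^{2/3}\sqrt{\log\log N/\log N}$ |
| $N^{1/3}\log N\le r\le N^{2/3}/\log N$ | $N^{2/3}$ |
| $r\ge N^{2/3}/\log N$ | $r\log(eN/r)$ |

### 3.1 Cheap designs contain cheap partitions

A design with little idle capital must keep much of its money in accounts that admit many types. The following is a version of the stranded-capital argument of [1].

**Claim 1 (Wide accounts).** *Suppose a serviceable design has $\Delta<s/2$. Let $m>2M\Delta/s$ be an integer and let $d>0$. If $|U|\ge s+md$, the accounts admitting at least $d$ types of $U$ hold more than $C/2$.*

*Proof.* Otherwise the remaining accounts hold at least $C/2$. Let $S$ consist of the $m$ largest of them, or all of them if there are fewer than $m$. Then
$$a(S)\ge\min\{C/2,\;mC/(2M)\}>\Delta.$$
The accounts in $S$ admit at most $md$ types of $U$, so at least $s$ types avoid $S$. By (1), $C-a(S)\ge s$, a contradiction. ∎

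A *block system* with parameters $(t,d,R)$ is a family of at most $t$ disjoint sets of types, each of size at most $d$, such that every footprint meets at most $R$ of the sets. Its cost is $t+dR$. Let $\Lambda_D(u)$ be the least cost of a block system covering at least $u$ types.

**Claim 2 (Blocks from a design).** *For fixed $\varepsilon\in(0,\delta)$, every $(k,r)$-map satisfies*
$$\Lambda_D(N-s-\varepsilon N)=O(\mathrm{OPT}(D)).$$

*Proof.* Take an optimal design and put
$$\omega=\Delta+J\ge1,\qquad m=\lceil3M\omega/s\rceil,\qquad d=\lfloor\varepsilon N/(2m)\rfloor.$$
If $\Delta\ge s/2$ or $d=0$, then $\omega=\Omega(N)$, and one block containing all types suffices. Otherwise let $t=\lceil8N/d\rceil$. Then $t=O(\omega)$ and $td\le9N$.

Draw $t$ accounts independently, choosing $f$ with probability $a_f/C$. Whenever the drawn account admits at least $d$ uncovered types, make $d$ of them a new block.

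Call a draw *early* if at least $s+\varepsilon N/2$ types are uncovered before it. By Claim 1, an early draw creates a block with conditional probability at least $1/2$. There are at most $N/d$ blocks, so the expected number of early draws is at most $2N/d$. All $t$ draws are therefore early with probability at most $1/4$. Outside that event, the blocks cover at least $N-s-\varepsilon N/2$ types.

A drawn account meets a given footprint with probability at most $J/s$. Call a component *overloaded* if more than $R=8ktJ/(\varepsilon s)$ draws meet its footprint. By Markov's inequality, this has probability at most $\varepsilon/(8k)$. The expected number of types with an overloaded dependency is thus at most $\varepsilon N/8$. With probability at least $3/4$, there are at most $\varepsilon N/2$ such types.

Choose an outcome with both properties and delete these types from the blocks. The resulting system covers at least $N-s-\varepsilon N$ types and has cost at most
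$$t+dR\le t+\frac{72kNJ}{\varepsilon s}=O(\omega).\qquad∎$$

### 3.2 Maps that force the lower bound

Suppose a map has at most $2kN/r$ components and, for some $g>0$ and constant $A$,
$$\text{every set of types meeting at most }g/r\text{ footprints has at most }AN/g\text{ members.}\tag{4}$$
A block system has at most $2kNR/r$ incidences between blocks and footprints. At most $2kNR/g$ blocks therefore meet more than $g/r$ footprints. If the system covers $u$ types, then
$$u\le t\,\frac{AN}{g}+d\,\frac{2kNR}{g}.$$
Hence $\Lambda_D(u)=\Omega(ug/N)$. Claim 2 with $\varepsilon=\delta/2$ shows that (4) implies $\mathrm{OPT}(D)=\Omega(g)$.

The bridge–oracle example has this property. More generally, let the types be $[q]^k$, with one component for each value of each coordinate, so that $r=q^{k-1}$. A set meeting at most $h$ footprints has at most $h^k$ members. Since $(G_*/r)^k=N/G_*$, condition (4) holds with $g=G_*$ and $A=1$. Random maps reach the same cost with smaller footprints.

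**Claim 3 (Overlapping dependencies).** *For $k\ge2$ and $r\le r_*$, some $(k,r)$-map has $\mathrm{OPT}(D)=\Omega(G)$.*

*Proof.* Let $y=r_*/r\ge1$. From (3),
$$(G/G_*)^2=\ln(ey)/y\le1,\qquad G/r\ge N^{1/(k+1)}/\ell\ge1.$$
Put $h=\lceil G/r\rceil\le2G/r$, $A=e^22^{k+1}$, and $x=\lceil AN/G\rceil$.

Fix a partition of $[N]$ into $\lceil N/r\rceil$ classes of size at most $r$. Apply $k$ independent uniform permutations to it, and use all the resulting classes as footprints.

Any $h$ classes of one partition contain at most $2G$ types. The probability that some $x$ types lie within $h$ classes of every partition is therefore at most
$$\binom Nx N^{kh}\left(\frac{2G}N\right)^{kx}\le N^{kh}\left[\frac{eN}{x}\left(\frac{2G}N\right)^k\right]^x.$$
Using $N^k=G_*^{k+1}$ and $\ln(ey)\le2\sqrt y$, the bracket is at most
$$\frac1{2e}\left(\frac G{G_*}\right)^{k+1}\le\frac{\ln(ey)}{2ey}\le(ey)^{-1/2}.$$
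Also $x\ln(ey)\ge AN\ln(ey)/G=AG\ell/r$. The logarithm of the probability bound is thus at most $(2k-A/2)G\ell/r<0$. Some map satisfies (4) with $g=G$. ∎

Large footprints are costly even when they are disjoint. The next argument is a weighted form of the degree lower bound for dispersers [4].

**Claim 4 (Large disjoint groups).** *Partition the types into groups of size $r$ and at most one smaller group, with one component per group. This map has $\mathrm{OPT}(D)=\Omega(r\ln(eN/r))$.*

*Proof.* Put $z=N/r$. Since $J\ge\min\{r,s\}\ge\delta r$, we may assume that $z$ exceeds a large constant.

Omit each group independently with probability $\delta/2$, and let $U$ be the remaining types. The mean of $|U|$ is at least $s+\delta N/2$ and its variance is at most $\delta rN/2$. Chebyshev's inequality gives $\Pr[|U|<s]\le2/(\delta z)$. When $|U|\ge s$, the accounts missed by $U$ hold at most $\Delta$.

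An account meeting $h_f$ groups is missed with probability $(\delta/2)^{h_f}$. Moreover $\sum_fa_fh_f\le2zJ$ and $C\ge\delta N$. Jensen's inequality gives
$$\frac\Delta C\ge(\delta/2)^{2J/(\delta r)}-\frac2{\delta z}.$$
If the first term on the right is below $z^{-1/2}$, then $J=\Omega(r\ln z)$. Otherwise $\Delta\ge sz^{-1/2}/2\ge\delta r\sqrt z/2=\Omega(r\ln z)$. ∎

### 3.3 Service from random admission

An *admission rule* is a random set $B\subseteq[N]$. Its *exposure* is $\max_v\Pr[B\cap F_v\ne\emptyset]$. We build a design by sampling the rule independently at every account.

The rule must admit many members of any large set with high probability. A large expected intersection is insufficient: if a constant fraction of the accounts miss one batch, a linear amount of capital is stranded.

**Claim 5 (From a rule to a design).** *Fix $\eta\in(0,1/2]$ and let $t$ be a positive integer. Suppose a rule for a $(k,r)$-map has exposure at most $\rho$ and*
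$$\Pr\big[|B\cap U|<N/t\big]\le\left(\frac t{6M}\right)^2\qquad\text{whenever }|U|\ge(1-\eta)s.\tag{5}$$
*Then $\mathrm{OPT}(D)=O(t+\rho N+r+\ell)$.*

*Proof.* If $2t>M-s$, complete access has $\Delta=0$ and $J=s=O(t)$. Otherwise give each account the balance $s/(M-2t)\le1$, so that $\Delta\le2t$. Each account admits an independent sample of $B$. In addition, each type is admitted by $d_0$ independent uniform accounts, for a constant $d_0$ chosen below.

**Large requests.** Fix $2t$ accounts and reveal their samples in order. Call a step *bad* if at least $(1-\eta)s$ types are still uncovered and the sample covers fewer than $N/t$ of them. By (5), each step is bad with conditional probability at most $(t/6M)^2$.

If at least $(1-\eta)s$ types remain uncovered at the end, at least $t$ steps were bad. The probability that this happens for some set of $2t$ accounts is at most
$$\binom M{2t}4^t\left(\frac t{6M}\right)^{2t}\le(e/6)^{2t}<\frac14.$$
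Outside this event, every $U$ with $|U|\ge(1-\eta)s$ misses fewer than $2t$ accounts. It therefore reaches at least $s$ units.

**Small requests.** Let $1\le u\le(1-\eta)s$ and $\xi=u/s$. The probability that the additional permissions of some $u$ types reach fewer than $\xi M$ accounts is at most
$$\binom Nu\binom M{\lfloor\xi M\rfloor}\xi^{d_0u}\le\left[\delta^{-1}(e/\xi)^{1+1/\delta^2}\xi^{d_0}\right]^u.$$
Since $\xi\le1-\eta$, a large constant $d_0$ makes this at most $5^{-u}$. The sum over $u$ is at most $1/4$. Outside this event, every such set reaches at least $\xi M\cdot s/M=u$ units.

**Exposure.** The number of samples meeting $F_v$ is binomial with mean at most $\rho M$. It is at least $b$ with probability at most $2^{-b}$ whenever $b\ge6\rho M$. Take $b=6\rho M+\log_2(4kN)$. With probability at least $3/4$, no footprint meets more than $b$ samples, and then $J\le b+d_0r$.

All three conclusions hold together with positive probability. ∎

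### 3.4 Approving components

A natural rule approves each component independently with probability $\rho$ and admits the types whose dependencies are all approved. It has exposure at most $\rho$ and admits each type with probability at least $\rho^k$. Balancing $\rho N$ against $\rho^{-k}$ suggests the cost $G_*$.

This rule can violate (5), because types sharing several components are admitted in clusters. We repair it by planting a few types.

Consider a family of independent coins and a set $W\subseteq[N]$. Each type $i\in W$ has a set $Q_i$ of coins, which all show heads with probability at least $p>0$. The *planted rule with $L$ draws* proceeds as follows.

1. Toss all coins.
2. Draw $L$ independent uniform types from $[N]$. For each drawn $i\in W$, turn every coin of $Q_i$ to heads.
3. Admit each $i\in W$ whose coins all show heads.

**Claim 6 (Planting controls the lower tail).** *For every $U\subseteq W$, however the sets $Q_i$ overlap,*
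$$\Pr\big[|B\cap U|<p|U|/2\big]\le\exp\!\left(-\frac{L|U|}{2N}\right).$$

*Proof.* Condition on exactly $m$ draws falling in $U$. These are independent and uniform in $U$. Ignoring the other draws can only shrink $B$, so we ignore them.

For a configuration of coins, let $X$ count the types of $U$ whose coins all show heads, and let $\mathcal E=\{X<p|U|/2\}$. Write $\Pr_0$ for the law before planting and $\Pr_m$ for the law after these $m$ draws.

Conditioning independent coins to show heads has the same effect as turning them to heads. Also, the coins of any $m$ types of $U$ all show heads with probability at least $p^m$. Expanding $X^m$ over ordered tuples gives
$$\mathbb E_0[X^m\mathbf 1_{\mathcal E}]\ge p^m\sum_{i_1,\dots,i_m\in U}\Pr\nolimits_0\big[\mathcal E\mid Q_{i_1}\cup\dots\cup Q_{i_m}\text{ heads}\big]=(p|U|)^m\Pr\nolimits_m[\mathcal E].$$
The left side is at most $(p|U|/2)^m$, so $\Pr_m[\mathcal E]\le2^{-m}$. Averaging over the binomial variable $m$ gives the bound $(1-|U|/(2N))^L$. ∎

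**Claim 7 (Component approval).** *Every $(k,r)$-map has $\mathrm{OPT}(D)=O(G_*+r\ln(eN/r))$.*

*Proof.* Give each component a coin with heads probability $\rho=N^{-1/(k+1)}$. Let $W=[N]$, let $Q_i$ be the coins of $D_i$, and put $p=\rho^k=1/G_*$. Choose
$$t=\lceil4G_*/\delta\rceil+r,\qquad L=\lceil(8/\delta)\ln(6M/r)\rceil.$$
If $|U|\ge s/2$, then $p|U|/2\ge N/t$. Claim 6 bounds the failure probability by $e^{-\delta L/4}\le(r/6M)^2$. Thus (5) holds with $\eta=1/2$.

A type of $F_v$ is admitted only if the coin of $v$ was tossed heads or a drawn type lies in $F_v$. The exposure is at most $\rho+Lr/N$, and Claim 5 applies. ∎

Smaller footprints allow a further saving. An account can choose some components because they complete unusually many types, given the other components it approves. Appendix A proves the resulting bound.

**Claim 8 (Admission below the threshold).** *For $k\ge2$ and $r\le r_*$, every $(k,r)$-map has $\mathrm{OPT}(D)=O(G)$.*

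*Proof of Proposition 1.* Claims 3 and 8 settle the first case of (3). In the second case, Claim 7 gives the upper bound and Claim 4 gives the lower bound $\Omega(r\ln(eN/r))$.

It remains to show $\mathrm{OPT}_k(r)=\Omega(G_*)$ in that case. For $k\ge2$, apply Claim 3 with footprint bound $\lfloor r_*\rfloor\le r$. For $k=1$, a block system covering $u>0$ types has $R\ge1$ and $td\ge u$, so it costs at least $2\sqrt u$. Claim 2 then recovers the bound $\Omega(\sqrt N)$ of [1]. ∎

## 4 Underwriting a fixed dependency map

A curator faces one map, which may be much cheaper than the worst case. Block systems describe its cost without reference to balances or service cuts.

**Proposition 2 (Capital on a fixed map).** *Assume (2) and fix $\varepsilon\in(0,\delta)$. There are constants $c_1,c_2>0$, depending only on $k,\delta,\varepsilon$, such that every $(k,r)$-map whose largest footprint has size $r$ satisfies*
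$$c_1\big(r+\Lambda_D(N-s-\varepsilon N)\big)\le\mathrm{OPT}(D)\le c_2\big(r+\Lambda_D(N-s+\varepsilon N)\ln N\big).$$

*Proof.* The lower bound follows from Claim 2 and $J\ge\delta r$.

For the upper bound, take a block system with parameters $(t_0,d,R)$ covering at least $N-s+\varepsilon N$ types. Draw $L=\lceil12\ell/\varepsilon\rceil$ independent uniform types and admit every block containing one of them. This rule has exposure at most $LdR/N$.

Let $|U|\ge(1-\varepsilon/2)s$. At least $\varepsilon N/2$ members of $U$ are covered. Call a block *rich* if it contains at least $\varepsilon N/(4t_0)$ of them. The other blocks contain at most $\varepsilon N/4$ members of $U$ in total. Each draw therefore selects a rich block with probability at least $\varepsilon/4$, and all draws fail with probability at most $N^{-3}$.

Thus (5) holds with $\eta=\varepsilon/2$ and $t=\lceil4t_0/\varepsilon\rceil$. Claim 5 gives $\mathrm{OPT}(D)=O(r+t_0+dR\ell)$. ∎

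Both sides are attained. With one private component per type, the two values of $\Lambda_D$ and the optimum are all $\Theta(\sqrt N)$. With disjoint groups of size $\lceil\sqrt N\rceil$, both values of $\Lambda_D$ remain $\Theta(\sqrt N)$, but Claims 4 and 7 give $\mathrm{OPT}(D)=\Theta(\sqrt N\log N)$.

## 5 Changes in failure scope and unknown dependencies

Suppose a design must protect against every $(k,r)$-map at once. Any $r$ types can form a footprint, even for $k=1$, so the design must withstand every coalition of $r$ types. The loss from such coalitions is computed in [1, Section 5] for projective planes. We optimize over all designs.

**Proposition 3 (Arbitrary coalitions).** *Assume (2) and let $1\le r\le N$. If any $r$ types may fail together, the least value of $\Delta+J$ is $\Theta(\sqrt{rN})$.*

*Proof.* For the lower bound we may assume $\Delta<s/2$. Apply Claim 1 with $U=[N]$, $m=\lfloor2M\Delta/s\rfloor+1$, and $d=(N-s)/m$. Accounts admitting at least $d$ types hold more than $s/2$.

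A sample of $r$ independent uniform types reaches each such account with probability at least $1-e^{-rd/N}$. Hence
$$J=\Omega\big(\min\{N,\;rN/(\Delta+1)\}\big).$$
Together with $J\ge1$, this gives $\Delta+J=\Omega(\sqrt{rN})$.

For the upper bound, use the construction of [1, Sections 3.1–3.2]. For an integer degree $4\le d\le N$ with $s+4(N-s)/d\le M$, it gives a serviceable design with $\Delta\le4(N-s)/d$ in which each type reaches at most $d(\lceil M/N\rceil+1)$ units. Take $d=\lceil(4/\delta)\sqrt{N/r}\rceil$ and add the exposures of $r$ types. ∎

Propositions 1 and 3 measure the value of knowing the dependencies. For $k=2$ and $r\le N^{1/3-\varepsilon}$, some fully disclosed map is as costly, up to constants, as an attacker who may choose any $r$ types. At $r=N^{2/3}/\log N$, disclosure reduces the cost from order $N^{5/6}/\sqrt{\log N}$ to $O(N^{2/3})$ on every map with two dependencies per type.

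## 6 Related work and conclusion

The model, the stranded-capital argument, and the case $r=1$ are due to Chitra, Schneider, and Thogiti [1]. Zbandut and Goldstein [2] study how a vault's failure probability grows with its dependency depth. We instead fix the possible failures and optimize the permissions and capital that cover them.

Condition (1) is an expansion property, related to worst-case process flexibility [3] and to dispersers [4]. Those works limit the number of edges or the degree of each vertex. Here the limit applies to the joint neighborhoods of overlapping sets. The small-request step in Claim 5 is the standard random expander argument.

The relation between a fraction $\rho$ of components and a fraction $\rho^k$ of types is familiar from distributed joins [5] and from hyperedge partitions for task allocation [6]. Those problems ask for one assignment covering all tasks. Lending requires every sufficiently well-funded set of accounts to admit more than $N-s$ types. Proposition 2 converts a single partition into such a design at a logarithmic cost, and Claim 6 avoids that cost on the plateau.

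Janzer, Sudakov, and Tomon [7] and Kuang and Wang [8] study the existence of one small dense subgraph or subhypergraph, a question of Feige and Wagner. Claim 3 uses the first-moment method that gives the lower bounds in [7]. Our constructions need a distribution over dense sets that has bounded exposure at every component and intersects every large batch with high probability.

Claim 6 applies the planting method of Achlioptas and Coja-Oghlan [9]. The inequality for one planted set appears in the proof of the spread lemma by Mossel, Niles-Weed, Sun, and Zadik [10], and we use its higher-moment form. The extraction of kernels in Appendix A follows an idea from sunflower and spread-approximation arguments [11, 12].

The square-root cost of protected lending extends to large disjoint failure groups, but it does not extend to overlapping ones in general. A fixed bound of $k$ dependencies per type still limits the cost to $O(N^{k/(k+1)})$ whenever footprints are at most $N^{k/(k+1)}/\log N$. Leading constants, explicit designs, and the dependence on a growing $k$ remain open.

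## References

1. T. Chitra, M. Schneider, N. Thogiti. Bottlenecked: The capital cost of protected DeFi lending. arXiv:2611.26948 (2026).
2. A. Zbandut, C. Goldstein. Vault as a credit instrument. arXiv:2604.17579 (2026).
3. M. C. Chou, G. A. Chua, C.-P. Teo, H. Zheng. Process flexibility revisited: The graph expander and its applications. *Operations Research* 59(5), 1090–1105 (2011).
4. J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13(1), 2–24 (2000).
5. F. N. Afrati, J. D. Ullman. Optimizing joins in a map-reduce environment. *EDBT* (2010).
6. J. Maheri, K. K. K. Namboodiri, P. Elia. Universal and asymptotically optimal data and task allocation in distributed computing. arXiv:2601.05873 (2026).
7. O. Janzer, B. Sudakov, I. Tomon. Small subgraphs with large average degree. arXiv:2207.02170 (2022).
8. P. Kuang, Y. Wang. A phase transition for small dense subhypergraphs. arXiv:2609.23720 (2026).
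9. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 793–802 (2008).
10. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347 (2022).
11. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194(3), 795–815 (2021).
12. A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics* 445 (2024).

## A Admission below the threshold

We prove Claim 8. Add private components so that every $D_i$ has exactly $k$ members. This does not change the optimum.

### A.1 Parameters

Put $y=r_*/r$ and $\gamma=1/(2(k+1)^2)$, and define
$$j=\max\left\{1,\left\lfloor\frac{\gamma\ell}{\ln(ey)}\right\rfloor\right\},\qquad \rho=\sqrt{\frac r{Nj}},\qquad p=\frac1{\rho N}=\frac{\rho j}r.$$
Since $1\le\ln(ey)\le\ell$, we have $j=\Theta(\ell/\ln(ey))$ and $j\le\ell$. Consequently
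$$\rho N=\Theta(G),\qquad\rho\le\sqrt\ell\,N^{-1/(k+1)},\qquad r\ell=\rho^2j\ell N=o(\rho N).\tag{6}$$
If $\rho N\ge G_*$, Claim 7 already gives $\mathrm{OPT}(D)=O(G)$. Assume from now on that $\rho N<G_*$.

We split the types into two classes. For each class we construct a rule with exposure $O(\rho)$ such that, for every subset $U$ of that class,
$$|U|\ge\delta N/4\quad\Longrightarrow\quad\Pr\big[|B\cap U|<p|U|/2\big]\le N^{-3}.\tag{7}$$
This suffices. Any set of at least $s/2$ types has at least $\delta N/4$ members in one class. The union of the two rules therefore satisfies (5) with $\eta=1/2$ and $t=\lceil8/(\delta p)\rceil=O(\rho N)$. Claim 5 and (6) then give $\mathrm{OPT}(D)=O(G)$.

### A.2 Bundled types

Repeat the following while possible. Find a nonempty set $T$ of components and a set $I$ of remaining types such that
$$T\subseteq D_i\ \text{ for all }i\in I,\qquad |I|\,\rho^{k-|T|}\ge j.$$
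Remove $I$ and call it a *bundle* with *kernel* $T$.

Give each component a coin with heads probability $\rho$. Give each bundle $I$ a coin with heads probability $\rho|I|/r\le\rho$. For $i\in I$, let $Q_i$ consist of the bundle's coin and the coins of $D_i\setminus T$. These all show heads with probability
$$\frac{\rho|I|}r\,\rho^{k-|T|}\ge\frac{\rho j}r=p.$$
By Claim 6, the planted rule with $L=\lceil24\ell/\delta\rceil$ draws satisfies (7) on the bundled types.

A bundled type of $F_v$ needs either the coin of $v$ or the coin of a bundle whose kernel contains $v$. Those bundles are disjoint subsets of $F_v$, so the heads probabilities of all these coins sum to at most $2\rho$. Planting turns one of them only if a drawn type lies in $F_v$. By (6), the exposure is at most $2\rho+Lr/N=O(\rho)$.

### A.3 Light types

Call the remaining types *light*. For every nonempty set $T$ of at most $k$ components,
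$$\#\{\text{light }i:T\subseteq D_i\}<j\rho^{|T|-k}.\tag{8}$$
If $j=1$, taking $T=D_i$ shows that there are no light types. Assume $j\ge2$, so that $j\ln(ey)\le\gamma\ell$.

Define $\lambda>1$ by
$$\lambda^{k-1}=\frac p{\rho^k}=\left(\frac{G_*}{\rho N}\right)^{k+1}=\left(\frac{yj}\ell\right)^{(k+1)/2}.$$
Then
$$\kappa:=\lambda^{(k-1)j}\le y^{(k+1)j/2}\le N^{1/(4(k+1))}.\tag{9}$$
By (6), $\lambda\rho\le\kappa\rho\le1$.

For each light type choose a *pivot* $v_i\in D_i$, and put $D_i'=D_i\setminus\{v_i\}$. The rule has two stages.

**Stage 1.** Shortlist each component independently with probability $\lambda\rho$. A light type $i$ is a *candidate* if all of $D_i'$ is shortlisted. This has probability $(\lambda\rho)^{k-1}=p/\rho=j/r$. For each component $v$, divide the candidates with pivot $v$ into *stars* of size $j$ and at most one smaller star.

**Stage 2.** Confirm each shortlisted component independently with probability $1/\lambda$. The *support* of a star $S$ is $\bigcup_{i\in S}D_i'$, of size $n_S\le(k-1)j$. Give $S$ a private coin with heads probability $\rho\lambda^{n_S}\le\rho\kappa$. Admit the types of $S$ if that coin shows heads and the whole support is confirmed.

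Given Stage 1, every star is admitted with probability exactly $\rho$.

**Exposure.** A component $v$ is a non-pivot dependency of an admitted type only if it is shortlisted and confirmed, which has probability $\rho$. The expected number of candidates with pivot $v$ is at most $j$, so the expected number of its stars is at most two. The exposure is therefore at most $3\rho$.

**Mean.** Fix a set $U$ of at least $\delta N/4$ light types. Let $Z$ count its candidates and $Y$ its admitted types. Then
$$\mu:=\mathbb EY=\rho\,\mathbb EZ=p|U|,\qquad \frac{\delta}{4\rho}\le\mu\le\frac1\rho.$$

**Variance.** Let $\Pi$ count ordered pairs $(i,i')$ of candidates, possibly equal and not necessarily in $U$, with $D_i'\cap D_{i'}'\ne\emptyset$. Group the pairs by $i$ and by $T=D_i'\cap D_{i'}'$. By (8) and $N(\lambda\rho)^{k-1}=\rho^{-2}$,
$$\mathbb E\Pi\le\sum_{\text{light }i}(\lambda\rho)^{k-1}\sum_{\emptyset\ne T\subseteq D_i'}j\rho^{|T|-k}(\lambda\rho)^{k-1-|T|}\le2^kj\kappa\rho^{-3}.$$
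Types with disjoint sets $D_i'$ become candidates independently, so $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb E\Pi$.

Now condition on Stage 1 and expand $Y^2$ over ordered pairs of stars.

- Pairs of equal stars contribute at most $\rho jZ$.
- Distinct stars with disjoint supports are admitted independently. They contribute at most $\rho^2Z^2$.
- At most $\Pi$ ordered pairs of distinct stars have intersecting supports. Both stars are admitted only if the first is admitted and the second's private coin shows heads. Each pair contributes at most $j^2\rho^2\kappa$.

Taking expectations and subtracting $\mu^2$ gives
$$\operatorname{Var}Y\le j\mu+\rho^2(1+j^2\kappa)\,\mathbb E\Pi=O(j^3\kappa^2/\rho).$$
By Chebyshev's inequality, (6), and (9),
$$\Pr[Y<\mu/2]=O(j^3\kappa^2\rho)=O\big(\ell^{7/2}N^{-1/(2(k+1))}\big)\le N^{-1/(3(k+1))}.$$
The union of $9(k+1)$ independent copies of this rule satisfies (7) on the light types and has exposure $O(\rho)$. This proves Claim 8. ∎
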